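\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{remark}[1][Remark]{\begin{trivlist}
  \item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}

\DeclareMathOperator{\sinc}{sinc}
\newcommand{\ii}{\mathrm{i}}

\title{Blocking Bamboos: The Backlog of Reduce-Fastest}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bamboo garden trimming, $n$ bamboos grow at fixed rates that sum to one, and one bamboo can be cut in each time slot. The rule Reduce-Fastest$(x)$ cuts the fastest-growing bamboo of height at least $x$. Reduce-Fastest$(1)$ was conjectured to keep all heights at most $2$. Kuszmaul (2022) showed that it allows heights close to $3$, and left open whether it guarantees any constant. We show that it does not: its worst-case backlog is $\frac1\pi\ln n+O(\ln\ln n)$. For the threshold $1+\epsilon$, we show that the worst-case backlog is $\frac1\pi\ln\frac1\epsilon+O(\ln\ln\frac1\epsilon)$, where the previous upper bound was $O(1/\epsilon)$. The proofs treat the rule as the greedy algorithm for blocking bandits, and use a weighted form of the free exploration argument of Basu, Sen, Sanghavi and Shakkottai. The same method lowers the best guarantee known for any threshold from $(3+\sqrt5)/2$ to $1+\sqrt2$.
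\end{abstract}

\section{Introduction}\label{sec:intro}
We study \emph{Reduce-Fastest}, one of the two standard greedy rules for the bamboo garden trimming problem~\cite{gasieniec2017}. The problem models a single server that must attend forever to machines of different urgencies, or empty buffers that fill at different speeds. Reduce-Fastest is a fixed-priority policy for such a server. It ignores a machine until the need for service crosses a threshold, and among the machines over the threshold it serves the one whose need grows fastest. It was the first simple greedy rule for the problem to be given a constant guarantee~\cite{gasieniec2017,gasieniec2024}.

The setting is as follows. There are $n$ bamboos of initial height $0$. Bamboo $i$ grows by $h_i$ in every time slot, where $\sum_i h_i=1$. At the end of each slot, Reduce-Fastest$(x)$ cuts down the fastest-growing bamboo whose height is at least $x$, if there is one. The \emph{backlog} is the supremum of all heights ever reached.

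For $x<1$ a bamboo can be neglected forever~\cite{kuszmaul2022}, while for each $x>1$ the backlog is bounded by a constant that depends on $x$~\cite{bilo2022}. The critical threshold $x=1$ is a natural choice, since $1$ is the basic lower bound on the backlog of any schedule. After extensive experiments, D'Emidio, Di Stefano and Navarra~\cite{demidio2019} conjectured that Reduce-Fastest$(1)$ has backlog at most $2$. Kuszmaul~\cite{kuszmaul2022} refuted this with instances whose backlog approaches $3$, and stated as an open problem whether any finite bound holds~\cite[Section 3]{kuszmaul2022}. We settle this problem.

\medskip
\noindent{\bf Illustrative Example:} The following is a small version of Kuszmaul's instance. Take $x=1$, six fast bamboos of rate $0.1$, and five slow bamboos of rate $0.08$. The fast ones are cut in slots $10$--$15$, then in slots $20$--$25$, and so on. Four slow ones are cut in slots $16$--$19$. The fifth waits until slot $26$ and reaches height $2.08$. The slow bamboos are served only because a fast bamboo is \emph{blocked} for nine slots after each cut. Thus the backlog depends on how long the faster bamboos can fill \emph{every} slot, although on average they must leave some slots free.

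\subsection{Main Contributions}
Our results are the following. They hold for every way of breaking ties.

\smallskip
\noindent 1. {\bf Backlog Lower Bound:} We construct instances on which Reduce-Fastest$(1)$ has backlog $\frac1\pi\ln n-O(\ln\ln n)$ (Theorem~\ref{thm:lower}). This answers Kuszmaul's question in the negative. The failure is not confined to a start-up phase, as there are also instances on which a height of order $\ln n$ is reached infinitely often.

\smallskip
\noindent 2. {\bf Backlog Upper Bound:} We prove an upper bound with the same leading constant (Theorem~\ref{thm:upper}). Both bounds are uniform in the threshold. For $1\le x\le 2$, the worst-case backlog is $L/\pi+O(\ln(L+2))$, where $L=\ln\min\{n,1/(x-1)\}$ (Corollary~\ref{cor:main}).

\smallskip
\noindent 3. {\bf A Better Threshold:} We show that the threshold $(1+\sqrt2)/2$ guarantees backlog $1+\sqrt2<2.415$ (Theorem~\ref{thm:tuned}). The best previous guarantee for any threshold was $(3+\sqrt5)/2>2.618$~\cite{bilo2022}.

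\smallskip
\noindent 4. {\bf Limits of Tuning:} We show that no threshold guarantees backlog $2.19$, where the previous bound was $2.01$~\cite{kuszmaul2022}. We also show that the formula $x+1$ for the worst-case backlog, proved in~\cite{kuszmaul2022} for $x\ge2$, fails for every $x\in[1,2)$ (Proposition~\ref{prop:gap}).

\subsection{Connections to Existing Frameworks}
We describe the work that we build on, and what it leaves open.

\smallskip
\noindent 1. {\bf Blocking Bandits:} In the model of Basu, Sen, Sanghavi and Shakkottai~\cite{basu2019}, two plays of arm $j$ must be at least $D_j$ slots apart. Their Oracle Greedy algorithm plays the best available arm. Reduce-Fastest$(x)$ is exactly this algorithm with rewards $h_j$ and delays $\lceil x/h_j\rceil$. We use two of their ideas. The first is \emph{free exploration}: a better arm $j$ can occupy at most $t/D_j+1$ out of $t$ consecutive slots, so worse arms are forced to be played. The second, from their lower bound, is that arms with a common delay $D$ are played without repetition in any $D$ consecutive slots. Their concern is cumulative reward and regret, and they do not consider trimming or the longest wait of an arm.

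\smallskip
\noindent 2. {\bf Bamboo Garden Trimming:} Reduce-Fastest was introduced in~\cite{gasieniec2017}, with a guarantee of $4$ for $x=2$. Bil\`o et al.~\cite{bilo2022} proved, for every $x>1$, the bound
\[
\max\Big\{x+\tfrac{x^2}{4(x-1)},\ \tfrac12+x+\tfrac{x^2}{4x-2}\Big\},
\]
which grows like $1/(4(x-1))$ as $x\to1$. Both they and Kuszmaul~\cite{kuszmaul2022} examine the cuts made while one bamboo waits, as we do, and these two papers are the closest to ours. Other algorithms are known to do better than Reduce-Fastest$(1)$. A deadline-driven rule has the optimal worst-case backlog $2$~\cite{kuszmaul2022}, and cutting the tallest bamboo has constant backlog~\cite{bilo2022,kuszmaul2022}, although that constant exceeds $2$~\cite{jasinska2026}.

\smallskip
\noindent 3. {\bf Periodic Scheduling:} Giving priority to the fastest task is the rate-monotonic rule of Liu and Layland~\cite{liu1973}. There, jobs are released on a fixed calendar, whereas here each release is timed from the previous service. In pinwheel covering, agents with rest periods must fill every slot, and finite horizons have recently been studied~\cite{kanellopoulos2026,horizons2026}. In that problem the schedule may be chosen freely. Our lower bound needs a covering that the greedy rule itself produces, starting from zero heights.

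\smallskip
\noindent 4. {\bf Windows and High-Pass Signals:} Our analytic tools are classical. The weight in the upper bound is a Kaiser--Bessel window~\cite{kaiser1980,lewitt1990}. The lower bound uses the fact that a signal without low frequencies can imitate a slow signal on a long interval at exponential cost; see~\cite{logan1965,eremenko2004} for the theory of such signals. We make this signal appear at a chosen late time by modulating a distribution of speeds, which is the mechanism of an echo in a plasma~\cite{gould1967}. We prove the estimates that we need from the Poisson summation formula and the sampling theorem.

\section{Problem Definition}\label{sec:def}
An \emph{instance} consists of rates $h_1,\dots,h_n>0$ with $\sum_i h_i=1$. Time slots are numbered $1,2,\dots$, and we regard every bamboo as having been cut in slot $0$. The \emph{height} of bamboo $i$ in slot $t$ is $h_i(t-t')$, where $t'<t$ is the last earlier slot in which it was cut. We fix a threshold $x\ge1$.

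\medskip
\noindent\textbf{Blocking:} A bamboo is \emph{available} when its height is at least $x$. Let
\[
P_i=x/h_i\ge1,\qquad D_i=\lceil P_i\rceil .
\]
Bamboo $i$ becomes available exactly $D_i$ slots after a cut, and we call $D_i$ its \emph{delay}. In each slot, Reduce-Fastest$(x)$ cuts an available bamboo of largest rate, if any is available. In particular, the cuts of a bamboo are not affected by strictly slower bamboos.

\medskip
\noindent\textbf{Waiting:} Bamboo $i$ has \emph{waited} $w\ge0$ slots if $D_i+w$ slots have passed since its last cut. Its height is then
\begin{equation}\label{eq:height}
h_i(D_i+w)<x+h_i(w+1).
\end{equation}
Let $F_i=\{j:h_j\ge h_i\}$. Call a set of reals \emph{$P$-separated} if any two of its points are at distance at least $P$. Our upper bounds rest on the following consequence of blocking.
\begin{equation}\label{eq:cover}
\parbox{0.85\linewidth}{\emph{Each of the $w$ slots in which $i$ waited was used to cut some $j\in F_i\setminus\{i\}$, and the slots used by $j$ are $P_j$-separated, with $P_j\le P_i$.}}
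\end{equation}

\noindent\textbf{Backlog:} Let $B_n(x)$ be the supremum of the backlog of Reduce-Fastest$(x)$ over all instances with $n$ bamboos, and let $B(x)=\sup_nB_n(x)$. For $1\le x\le2$ we write
\[
L=L(n,x)=\ln\min\{n,\,1/(x-1)\}\ge0,
\]
where $1/0=\infty$. All constants in $O(\cdot)$ notation are absolute.

\section{Trimming Near the Critical Threshold}
\subsection{Backlog Upper Bound}
We first bound the time for which faster bamboos can fill every slot.

\begin{theorem}\label{thm:upper}
For all $n\ge1$ and $1\le x\le2$,
\[
B_n(x)\le x\Big(1+\frac{L+2\ln(L+8)+4}{\pi}\Big).
\]
\end{theorem}

\noindent\textbf{Proof Sketch:} The full proof is in Appendix~\ref{app:upper}. Suppose that bamboo $i$ waits about $WP_i$ slots. We put a unimodal weight of total mass one on these slots. Among $P_j$-separated sets, the heaviest are arithmetic progressions with difference $P_j$. For a suitable weight, Poisson summation shows that such a progression weighs $1/P_j$, up to an error of roughly $e^{-\pi W}/P_i$. By~\eqref{eq:cover}, the bamboos in $F_i\setminus\{i\}$ collect all the weight. But their main terms add up to at most $1/x-1/P_i$. The errors must make up the difference, which bounds $W$.

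\begin{remark}[Role of the Weights.]
With equal weights, the argument is the free exploration count of~\cite{basu2019}. It reads $w\le\sum_{j\ne i}(w/D_j+1)$, and for $x=1$ it gives $h_iw\le n-1$. The loss comes from the terms $+1$, which arise at the ends of the waiting interval. A weight that decays toward both ends makes these terms exponentially small.
\end{remark}

\subsection{Hard Instances and Backlog Lower Bound}
We now show that these exponentially small errors can actually be made to add up.

\begin{theorem}\label{thm:lower}
For all $n\ge1$ and $1\le x\le2$, there are instances with $n$ bamboos on which, under Reduce-Fastest$(x)$, respectively,
\begin{enumerate}
\item[(a)] some bamboo reaches height at least $\frac{L}{\pi}-O(\ln(L+2))$;
\item[(b)] some bamboo has height at least $\frac{L}{2\pi}-O(\ln(L+2))$ in infinitely many slots.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof Sketch:} The full proof is in Appendix~\ref{app:lower}. The instance has three parts, in decreasing order of rate: a \emph{lead group} with distinct delays below $D$, a \emph{filler group} with common delay $D$, and a \emph{target} with delay $D$. We make the filler group nearly as large as the total rate allows. By the pigeonhole principle, the target is then passed over whenever the lead group has been slightly busier than average during the last $D$ slots. This step does not require us to track the fillers.

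It remains to keep the lead group busier than average for about $WD$ slots. Congruence conditions on the delays $d_j$ ensure that lead bamboo $j$ is cut at, or just after, the multiples of $d_j$. The excess of cuts over the average is then governed by the decrease of the sawtooth sum $\sum_j\{t/d_j\}$, where $\{\cdot\}$ is the fractional part. Each sawtooth has period less than $D$. Nevertheless, we can choose $e^{\pi W}W^{O(1)}$ of them so that their sum falls by nearly the same amount every $D$ slots, about $W$ times in a row.

\medskip
The two theorems determine the worst-case backlog to leading order.

\begin{corollary}\label{cor:main}
Uniformly for $n\ge1$ and $1\le x\le2$, we have $B_n(x)=L/\pi+O(\ln(L+2))$. In particular $B(1)=\infty$, and as $n\to\infty$ and $\epsilon\to0^+$,
\[
B_n(1)=\frac1\pi\ln n+O(\ln\ln n),\qquad
B(1+\epsilon)=\frac1\pi\ln\frac1\epsilon+O\Big(\ln\ln\frac1\epsilon\Big).
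\]
The approximation ratio of Reduce-Fastest$(1)$ on $n$ bamboos is $\Theta(\ln n)$.
\end{corollary}
\begin{proof}
Since $x-1\le e^{-L}$, the factor $x$ in Theorem~\ref{thm:upper} changes the bound by $O(1)$. Together with Theorem~\ref{thm:lower}(a), this gives the first statement. The displayed formulas follow by setting $x=1$, and by taking the supremum over $n$. The last statement holds because the optimal backlog of every instance lies in $[1,2]$~\cite{gasieniec2024}.
\end{proof}

\section{Trimming with a Tuned Threshold}
\subsection{A Backlog Guarantee of \texorpdfstring{$1+\sqrt2$}{1+sqrt(2)}}
Raising the threshold shortens the waits, but each wait then starts from a greater height. The weighted count also improves the best known balance between these effects.

\begin{theorem}\label{thm:tuned}
For $x=(1+\sqrt2)/2$, Reduce-Fastest$(x)$ keeps every height below $1+\sqrt2$.
\end{theorem}

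\noindent\textbf{Proof Sketch:} The full proof is in Appendix~\ref{app:tuned}. We measure time by the growth of the waiting bamboo $i$, and use a trapezoidal weight of integral one on $[0,x]$. Its shape ensures that the cuts of each $j\in F_i$ weigh at most $h_j/h_i$. As the rates sum to one, the wait must end before bamboo $i$ has grown by a further $x$.

\subsection{Optimality Gap}
We next bound what any choice of threshold can achieve. The instances extend the two-group construction of~\cite{kuszmaul2022}. We use two facts from that paper: $B(x)=\infty$ for $x<1$, and $B(x)\ge x+1$ for all $x>0$.

\begin{proposition}\label{prop:gap}
We have $B(x)>x+1$ for $1\le x<2$, and $B(x)>2.19$ for every threshold $x$.
\end{proposition}
\begin{proof}
Let $1\le x<2$. Fix $0<\mu<1$, $\sigma>1$ and $k\in\{2,3\}$, and let $\nu$ be the length of the set $[\sigma,k)\setminus\bigcup_{a\in\mathbb N}[a,a+\mu)$. We first show that
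\begin{equation}\label{eq:twogroup}
x\mu+x\nu/\sigma<1\quad\Longrightarrow\quad B(x)\ge x(k+\mu)/\sigma .
\end{equation}
For a large integer $N$, take $\lceil\mu N\rceil$ bamboos of rate $x/N$, then $\lceil\nu N\rceil+k$ bamboos of rate $x/(\sigma N)$, and a target of rate $x/(\sigma N+1)$. These rates sum to less than one, and we divide the remainder among slower bamboos. The first group is cut exactly in the slots of the intervals $[aN,(a+\mu)N)$, $a\ge1$. This leaves at most $\nu N+k$ slots of $[\sigma N,kN)$. In each of these slots, some member of the second group has not yet been cut, and is therefore available. Hence the target is not cut before time $(k+\mu)N$. Letting $N\to\infty$ gives~\eqref{eq:twogroup}.

Take $k=3$ and $3x/(x+1)<\sigma<2$, so that $\nu\le3-\sigma-\mu$. The quantity $x\mu+x(3-\sigma-\mu)/\sigma$ increases with $\mu$, and equals one at $\mu^*=\frac{\sigma(x+1)-3x}{x(\sigma-1)}\in(0,1)$. Letting $\mu$ increase to $\mu^*$, we get
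\[
B(x)\ge x(3+\mu^*)/\sigma=x+1+x\mu^*(2/\sigma-1)>x+1 .
\]
For $1.13\le x\le1.2$, the choice $\sigma=7/4$ gives $B(x)\ge x+1+(7-5x)/21>2.19$. For $x>1.2$ we have $B(x)\ge x+1>2.19$. For $1\le x\le1.13$, take $k=2$ and $\mu=2/5$, so that $\nu\le3/5$, and let $\sigma$ decrease to $3x/(5-2x)\ge1$. Then~\eqref{eq:twogroup} gives $B(x)\ge4-8x/5>2.19$.
\end{proof}

\section{Conclusion}
Reduce-Fastest$(1)$ has no constant guarantee. Its worst-case backlog is asymptotic to $\frac1\pi\ln n$, and a margin of $\epsilon$ in the threshold replaces $n$ by $\min\{n,1/\epsilon\}$. Our hard instances are very large and finely tuned, so they do not conflict with the good behavior observed in~\cite{demidio2019}. Two constants remain undetermined. The best guarantee over all thresholds lies between $2.19$ and $1+\sqrt2$. For heights that recur infinitely often at threshold one, the coefficient of $\ln n$ lies between $1/(2\pi)$ and $1/\pi$.

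\appendix

\section{Proof of Backlog Upper Bound, Theorem~\ref{thm:upper}}\label{app:upper}
We call $f:\mathbb R\to[0,\infty)$ \emph{unimodal} if, for some $c$, it is nondecreasing on $(-\infty,c]$ and nonincreasing on $[c,\infty)$. The first lemma reduces separated sets to arithmetic progressions.

\begin{lemma}\label{lem:push}
If $f$ is unimodal and $S$ is a finite $P$-separated set, then there is a real $u$ with $\sum_{t\in S}f(t)\le\sum_{k\in\mathbb Z}f(u+kP)$.
\end{lemma}
\begin{proof}
List the points of $S$ below $c$ as $t_0>t_{-1}>\cdots$, and the others as $t_1<t_2<\cdots$. Let $u=\max\{t_0,c-P\}$, or $u=c-P$ if there is no $t_0$. Then $t_0\le u\le c\le u+P\le t_1$, omitting points that do not exist. By separation, $t_k\le u+kP\le c$ for $k\le0$, and $c\le u+kP\le t_k$ for $k\ge1$. In both cases $f(t_k)\le f(u+kP)$.
\end{proof}

The second lemma provides the weight. We use the Poisson summation formula in the following form~\cite{stein1971}. Suppose that $f$ is continuous with compact support, and that $\hat f(\xi)=\int f(t)e^{-2\pi\ii\xi t}dt$ decays at least as fast as $\xi^{-2}$. Then for all $u$ and all $P>0$,
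\[
\sum_{k\in\mathbb Z}f(u+kP)=\frac1P\sum_{k\in\mathbb Z}\hat f(k/P)\,e^{2\pi\ii ku/P}.
\]

\begin{lemma}\label{lem:window}
Let $\ell,P_0>0$ satisfy $\beta:=\pi\ell/P_0\ge2$, and let $\gamma=27\beta^2e^{-\beta}$. There is a unimodal $f$ that vanishes outside the open interval $(0,\ell)$ and satisfies
\[
\Big|\sum_{k\in\mathbb Z}f(u+kP)-\frac1P\Big|\le\frac{\gamma}{P_0}
\qquad\text{for all } u\in\mathbb R \text{ and } 0<P\le P_0 .
\]
\end{lemma}
\begin{proof}
Define
\[
\varphi(y_1)=\iint_{y_2^2+y_3^2\le1-y_1^2}e^{\beta y_2}\,dy_2\,dy_3,
\qquad
\Phi(\omega)=\int\varphi(y_1)e^{\ii\omega y_1}dy_1 .
\]
The disc of integration shrinks as $|y_1|$ grows. Thus $\varphi$ is continuous, even and unimodal, and it vanishes for $|y_1|\ge1$. The Fourier transform of the unit ball of $\mathbb R^3$ is
\[
\int_{|y|\le1}e^{\ii v\cdot y}dy=4\pi J(z),\qquad
J(z)=\frac{\sin z-z\cos z}{z^3},\qquad z^2=v_1^2+v_2^2+v_3^2 .
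\]
Both sides are entire in $v$, so the identity also holds for $v=(\omega,-\ii\beta,0)$. Hence $\Phi(\omega)=4\pi J(\sqrt{\omega^2-\beta^2})$. Since $\beta\ge2$,
\[
\Phi(0)=4\pi\,\frac{\beta\cosh\beta-\sinh\beta}{\beta^3}
\ge4\pi\,\frac{(\beta-1)e^\beta}{2\beta^3}\ge\frac{\pi e^\beta}{\beta^2}.
\]
For real $z$ we have $|J(z)|\le J(0)=1/3$ and $|J(z)|\le\sqrt{1+z^2}/|z|^3$. Using the first bound for $z^2\le5$ and the second for $z^2\ge5$, we get $|J(z)|\le2/(1+z^2)$. For $|\omega|\ge\beta$ we also have $1+\omega^2-\beta^2\ge\omega^2/\beta^2$. Therefore
\begin{equation}\label{eq:sidelobe}
|\Phi(\omega)|/\Phi(0)\le8\beta^2e^{-\beta}(\beta/\omega)^2\qquad\text{for }|\omega|\ge\beta .
\end{equation}
Let $f(t)$ be the multiple of $\varphi(2t/\ell-1)$ with integral one. Then $\hat f(0)=1$ and $|\hat f(k/P)|=|\Phi(\beta kP_0/P)|/\Phi(0)$. By Poisson summation and~\eqref{eq:sidelobe}, the quantity to be bounded is at most
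\[
\frac1P\cdot8\beta^2e^{-\beta}\,\frac{P^2}{P_0^2}\sum_{k\ne0}\frac1{k^2}\le\frac{\gamma P}{P_0^2}\le\frac{\gamma}{P_0}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
A bamboo that is not available has height below $x$. So suppose that bamboo $i$ has waited $w$ slots. Number these slots $1,\dots,w$, and set $\ell=w+1$ and $\beta=\pi\ell/P_i$. By~\eqref{eq:height}, the height of $i$ is less than $x(1+\beta/\pi)$. It suffices to show that $\beta\le\beta_0:=L+2\ln(L+8)+4$, and we may assume that $\beta\ge2$.

\medskip
\noindent\textbf{Weighted Free Exploration:} Take $f$ and $\gamma$ from Lemma~\ref{lem:window} with $P_0=P_i$. With $P=1$, the lemma gives $\sum_{t=1}^wf(t)\ge1-\gamma/P_i$. By Lemmas~\ref{lem:push} and~\ref{lem:window}, the slots used by any $j\in F_i$ have total weight at most $1/P_j+\gamma/P_i$. Now~\eqref{eq:cover} and $\sum_{j=1}^n1/P_j=1/x$ give
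\[
1-\frac{\gamma}{P_i}\le\sum_{j\in F_i\setminus\{i\}}\Big(\frac1{P_j}+\frac{\gamma}{P_i}\Big)
\le\frac1x-\frac1{P_i}+\frac{\gamma(|F_i|-1)}{P_i}.
\]
Rearranging, we obtain
\[
\Big(1-\frac1x\Big)+\frac1{P_i}\le\gamma\,\frac{|F_i|}{P_i}.
\]
Both terms on the left are nonnegative. The second shows that $\gamma\ge1/|F_i|\ge1/n$. Since $|F_i|/P_i\le\sum_{j\in F_i}1/P_j\le1/x$, the first shows that $\gamma\ge x-1$. Hence
\begin{equation}\label{eq:beta}
27\beta^2e^{-\beta}\ge e^{-L}.
\end{equation}

\noindent\textbf{Solving for $\beta$:} Let $y=L+8\ge8$. Then $\beta_0=y+2\ln y-4\le5y/4$, and so
\[
27\beta_0^2e^{-\beta_0}=27e^{-4}(\beta_0/y)^2e^{-L}<e^{-L}.
\]
The function $\beta^2e^{-\beta}$ decreases on $[2,\infty)$. Thus~\eqref{eq:beta} forces $\beta<\beta_0$.
\end{proof}

\section{Proof of Backlog Lower Bound, Theorem~\ref{thm:lower}}\label{app:lower}
Given integers $1\le d_1<\dots<d_r$, the \emph{lead group} consists of bamboos with rates $x/d_1,\dots,x/d_r$. All other bamboos will be strictly slower, so the cuts of the lead group depend only on $d_1,\dots,d_r$. We write $\rho=\sum_j1/d_j$. We first show that a small surplus of lead cuts is enough to shut out a bamboo completely.

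\begin{lemma}\label{lem:starve}
Let $D>d_r$ be an integer. Let $\mathcal T$ be a nonempty set of slots $t\ge D$ such that, for each $t\in\mathcal T$, the lead group is cut at least $D\rho+3$ times in $(t-D,t]$. For every $n\ge D+1$ and $1\le x\le1+1/D$, there is an instance with $n$ bamboos in which a bamboo of rate $x/D$ is not cut in any slot of $\mathcal T$.
\end{lemma}
\begin{proof}
Call a slot \emph{free} if the lead group does not use it, and let $m=\lfloor D(1-\rho)\rfloor-3$. For $t\in\mathcal T$, the interval $(t-D,t]$ contains at most $m$ free slots. In particular $m\ge0$.

Add to the lead group a target of rate $x/D$, and $m$ fillers of a common rate $h'$ with $x/D<h'<x/(D-1)$. The fillers have delay $D$, and are slower than the lead group. We have
\[
1-\frac3D<\rho+\frac{m+1}{D}\le1-\frac2D .
\]
Since $1\le x\le1+1/D$, the rates chosen so far sum to a number in $(1-3/D,1)$ when $h'$ is close enough to $x/D$. Since $r\le D\rho$, we have used $r+m+1\le D-2$ bamboos. At least three bamboos remain, and we share the remaining rate equally among them. Each has rate below $1/D$, so is slower than the target.

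Let $t\in\mathcal T$. If $t$ is not free, the target is not cut in slot $t$. If $t$ is free, then at most $m-1$ of the slots $t-D+1,\dots,t-1$ are free. Some filler was therefore cut in none of these slots, and is available in slot $t$. It is faster than the target, so again the target is not cut.
\end{proof}

In the rest of this section, $W$ is a sufficiently large integer. The notation $o(\cdot)$ refers to $W\to\infty$, uniformly in all other variables. We write $\sinc z=(\sin z)/z$, and recall that $|\sin z|$ and $|\sinc z|$ are both at most $e^{|\operatorname{Im}z|}$.

The next lemma builds a linear function out of frequencies larger than one. We use the sampling theorem~\cite{young1980}: if $F$ is entire, of exponential type at most $\pi R$, and square integrable on $\mathbb R$, then $F(z)=\sum_{l\in\mathbb Z}F(l/R)\sinc(\pi(Rz-l))$ for all $z\in\mathbb C$.

\begin{lemma}\label{lem:sines}
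There are finitely many reals $a_l$ and $\xi_l\in[1+2/W,\,13W-1]$ such that $\sum_l|a_l|\le W^2e^{\pi W}$ and
\[
\sum_la_l\sin(2\pi\xi_ls)=s+o(1)\qquad\text{for all real } s \text{ with } |s|\le W/2 .
\]
\end{lemma}
\begin{proof}
Let $c=1+2/W$, $p=4W$ and $R=W+1$. For $|s|\le W/2$, define
\[
G_s(z)=\frac{\sin\big(2\pi s\sqrt{c^2+z^2}\big)}{2\pi\sqrt{c^2+z^2}},
\qquad
\kappa(z)=\Big(\sinc\frac{z-\ii c}{p}\Big)^p .
\]
The function $G_s$ is an everywhere convergent power series in $c^2+z^2$, so it is entire. It has exponential type at most $2\pi|s|\le\pi W$, it is bounded on $\mathbb R$, and $G_s(\ii c)=s$. The function $\kappa$ has type one, $\kappa(\ii c)=1$, and $|\kappa(y)|\le e^c\min\{1,(p/|y|)^p\}$ for real $y$. So the sampling theorem applies to $G_s\kappa$. At $z=\ii c$ it gives
\[
s=\sum_{l\in\mathbb Z}\alpha_l\sin(2\pi\xi_ls),\qquad
\xi_l=\sqrt{c^2+l^2/R^2},\qquad
\alpha_l=\frac{\kappa(l/R)\,\sinc(\pi(\ii cR-l))}{2\pi\xi_l}.
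\]
Neither $\xi_l$ nor $\alpha_l$ depends on $s$. Since $cR\le W+4$ and $|\ii cR-l|\ge R$, there is an absolute constant $C$ with
\[
|\alpha_l|\le\frac{Ce^{\pi W}}{R}\min\{1,(pR/|l|)^p\}.
\]
Keep the terms with $|l|\le3pR$, and set $a_l=\operatorname{Re}\alpha_l$. For these terms, $c\le\xi_l\le c+3p\le13W-1$ and $\sum|a_l|\le C(6p+1)e^{\pi W}\le W^2e^{\pi W}$. The discarded terms have total size at most
\[
\frac{2Ce^{\pi W}}{R}\int_{3pR}^\infty\Big(\frac{pR}{y}\Big)^pdy=\frac{6Cp}{p-1}\,e^{\pi W}3^{-4W}=o(1),
\]
because $e^\pi<3^4$.
\end{proof}

We now convert this signed sum into a set of integer delays.

\begin{lemma}\label{lem:surplus}
Let $Q\ge1$ and $q$ be integers, and set
\[
D=Q\lceil W^{15}e^{\pi W}\rceil,\qquad
I=\mathbb Z\cap\big[(W^4-W/2+1)D,\ (W^4+W/2)D\big].
\]
There are $r\le W^9e^{\pi W}$ distinct integers $d_j\equiv q\pmod Q$ with $D/(13W)<d_j<D$ such that
\begin{equation}\label{eq:surplus}
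\sum_{j=1}^r\Big(\Big\lfloor\frac t{d_j}\Big\rfloor-\Big\lfloor\frac{t-D}{d_j}\Big\rfloor\Big)\ge D\rho+\frac{W^6}2
\qquad\text{for all } t\in I .
\end{equation}
How large $W$ must be does not depend on $Q$ or $q$.
\end{lemma}
\begin{proof}
Let $T=W^4$, $M=W^6$ and $\psi(u)=\frac12-\{u\}$. We measure time in units of $D$ slots, so that a delay $d$ corresponds to the frequency $D/d$. Throughout the proof, $\tau=T+s$ with $|s|\le W/2$.

\medskip
\noindent\textbf{A Density of Frequencies:} Let $b$ be the density of a sum of $4W$ independent uniform random variables on $[-\frac1{4W^3},\frac1{4W^3}]$. It is even, supported on $[-W^{-2},W^{-2}]$, and bounded by $2W^3$. Its Fourier transform is
\[
\hat b(u)=\int b(y)\cos(2\pi uy)\,dy=\Big(\sinc\frac{\pi u}{2W^3}\Big)^{4W}.
\]
These two expressions show, respectively, that
\begin{equation}\label{eq:bhat}
\hat b(s)=1-O(W^{-2})\ \text{ for }|s|\le W/2,\qquad
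|\hat b(u)|\le(W^3/|u|)^{4W}\ \text{ for }u\ne0 .
\end{equation}
With $a_l$ and $\xi_l$ from Lemma~\ref{lem:sines}, define
\[
g(\xi)=2\pi M\sum_lb(\xi-\xi_l)\big(|a_l|+a_l\cos(2\pi T\xi)\big).
\]
This function is nonnegative and supported in $(1,13W)$. Moreover,
\begin{equation}\label{eq:gbounds}
\int g\le4\pi W^8e^{\pi W}\le W^9e^{\pi W},\qquad
\sup g\le8\pi W^{11}e^{\pi W}\le W^{12}e^{\pi W}.
\end{equation}

\noindent\textbf{The Sawtooth Average Near Time $T$:} Since $b$ is even,
\[
S_l(u):=\int b(\xi-\xi_l)\sin(2\pi u\xi)\,d\xi=\hat b(u)\sin(2\pi u\xi_l).
\]
The series $\psi(u)=\sum_{k\ge1}\sin(2\pi ku)/(\pi k)$ converges boundedly for $u\notin\mathbb Z$, so we may integrate it term by term. This gives
\[
\int g(\xi)\psi(\tau\xi)\,d\xi
=\sum_{k\ge1}\frac Mk\sum_l\Big(2|a_l|S_l(k\tau)+a_lS_l(k\tau+T)+a_lS_l(k\tau-T)\Big).
\]
As $\tau\ge3T/4$, each of the arguments $k\tau$ and $k\tau\pm T$ is at least $kT/4$, with the single exception of $\tau-T=s$. By~\eqref{eq:bhat}, the nonexceptional terms have total size at most
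\[
4MW^2e^{\pi W}\sum_{k\ge1}\Big(\frac4{kW}\Big)^{4W}=o(1).
\]
The exceptional terms sum to $M\hat b(s)\sum_la_l\sin(2\pi\xi_ls)$. By Lemma~\ref{lem:sines} and~\eqref{eq:bhat}, we conclude that
\begin{equation}\label{eq:echo}
\int g(\xi)\psi(\tau\xi)\,d\xi=Ms+o(M).
\end{equation}

\noindent\textbf{Rounding to Integer Delays:} Let $r=\lfloor\int g\rfloor$. Choose $1=\zeta_0<\zeta_1<\dots<\zeta_r\le13W$ so that $g$ has integral one on each cell $(\zeta_{j-1},\zeta_j)$. By~\eqref{eq:gbounds}, each cell has length at least $W^{-12}e^{-\pi W}$. Hence
\[
\frac D{\zeta_{j-1}}-\frac D{\zeta_j}\ge\frac{D}{(13W)^2\,W^{12}e^{\pi W}}\ge\frac{QW}{169}>Q .
\]
So there is an integer $d_j\equiv q\pmod Q$ with $D/d_j\in(\zeta_{j-1},\zeta_j)$. These integers are distinct and lie in $(D/(13W),D)$.

Let $U(\tau)=\sum_j\psi(\tau D/d_j)$. Its $j$-th term differs from the integral of $g(\xi)\psi(\tau\xi)$ over the $j$-th cell by at most the variation of $\xi\mapsto\psi(\tau\xi)$ on that cell. The total variation of this function on $[1,13W]$ is $O(\tau W)=O(W^5)$, and the mass of $g$ outside the cells is less than one. As $W^5=o(M)$, equation~\eqref{eq:echo} gives
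\[
U(T+s)=Ms+o(M)\qquad\text{for }|s|\le W/2 .
\]
Finally, let $t\in I$. Both $t/D$ and $t/D-1$ are within $W/2$ of $T$. Since $\lfloor u\rfloor=u-\frac12+\psi(u)$, the left side of~\eqref{eq:surplus} equals
\[
D\rho+U(t/D)-U(t/D-1)=D\rho+M+o(M)\ge D\rho+M/2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Both statements are trivial for bounded $L$, so we assume that $L$ is large. In each part we specify $Q$ and $q$ in terms of $W$. We then take the largest integer $W$ for which the number $D$ in Lemma~\ref{lem:surplus} satisfies $D+1\le e^L$. This ensures that $n\ge D+1$ and $x\le1+1/D$, as Lemma~\ref{lem:starve} requires.

The lead group has the delays from Lemma~\ref{lem:surplus}, relabeled in increasing order. The set $I$ consists of at least $(W-1)D$ consecutive slots. A bamboo of rate $x/D$ that is not cut during $I$, or during a translate of $I$, therefore reaches height at least $W-1$. We also note that
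\begin{equation}\label{eq:rounds}
t/d_j<2W^4\cdot13W=26W^5\qquad\text{for all } t\le\max I \text{ and all } j .
\end{equation}

\noindent\textbf{Part (a):} Take $Q=W^6$ and $q=1$. Then $D=\Theta(W^{21}e^{\pi W})$, so $W=L/\pi-O(\ln L)$.

Suppose that $kd_j=k'd_{j'}\le\max I$ with $k,k'\ge1$. Reducing modulo $Q$ gives $k\equiv k'$. By~\eqref{eq:rounds} we have $k,k'<Q$, so $k=k'$ and $j=j'$. Thus no slot up to $\max I$ is a multiple of two different delays. By induction on time, no lead bamboo ever waits during this period, and bamboo $j$ is cut exactly at the multiples of $d_j$.

The left side of~\eqref{eq:surplus} is therefore the number of lead cuts in $(t-D,t]$. Lemma~\ref{lem:starve} applies with $\mathcal T=I$, and the target reaches height at least $W-1$.

\medskip
\noindent\textbf{Part (b):} Take $Q=\lceil W^9e^{\pi W}\rceil$ and $q=0$, so that $r\le Q$ and every $d_j$ is a multiple of $Q$. Then $D=\Theta(W^{24}e^{2\pi W})$, so $W=L/(2\pi)-O(\ln L)$.

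We claim that the $k$-th cut of lead bamboo $j$ lies in $[kd_j,\,kd_j+j-1]$ for every $k\ge0$. The lower bound follows from blocking. We prove the upper bound by induction on $j$, and for fixed $j$ by induction on $k$. The case $k=0$ is our convention about slot $0$. If cut $k-1$ obeys the bound, then bamboo $j$ is available again by slot $kd_j+j-1$. This slot has residue $j-1$ modulo $Q$, whereas the faster bamboos use only the residues $0,\dots,j-2$. So cut $k$ takes place in this slot at the latest, which proves the claim.

Let $\Lambda$ be the least common multiple of the delays. Consider a slot $t=t_0+a\Lambda$, where $t_0\in I$ and $a\ge0$ is an integer. The left side of~\eqref{eq:surplus} has period $\Lambda$, so at least $D\rho+W^6/2$ pairs $(j,k)$ satisfy $kd_j\in(t-D,t]$. By the claim, each pair gives a cut in $(t-D,t]$, unless $kd_j=Q\lfloor t/Q\rfloor$. In that case $d_j$ divides the positive integer $u=Q\lfloor t_0/Q\rfloor$. Distinct delays give distinct quotients $u/d_j$, so by~\eqref{eq:rounds} there are fewer than $26W^5$ exceptional pairs.

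Hence there are at least $D\rho+W^6/2-26W^5\ge D\rho+3$ lead cuts in $(t-D,t]$. Lemma~\ref{lem:starve} applies with $\mathcal T=\bigcup_{a\ge0}(I+a\Lambda)$. The target has height at least $W-1$ at the end of each of these infinitely many intervals.
\end{proof}

\section{Proof of the \texorpdfstring{$1+\sqrt2$}{1+sqrt(2)} Guarantee, Theorem~\ref{thm:tuned}}\label{app:tuned}
Let $x=(1+\sqrt2)/2$ and $a=\sqrt2-1$. Then $4ax=2$ and $x=1+a/2$. Define
\[
f(t)=\min\{1,\ a+4at,\ a+4a(x-t)\}\quad\text{for }0\le t\le x,
\]
and $f(t)=0$ elsewhere. On $[0,x]$, the function $f$ is concave and takes values in $[a,1]$. Each of its two sloping parts has length $(1-a)/(4a)=\sqrt2/4<x/2$. Therefore $\int f=x-(1-a)\sqrt2/4=1$.

\begin{claim}\label{clm:trapezoid}
If $0<P\le x$ and $S$ is $P$-separated, then $\sum_{t\in S}f(t)\le x/P$.
\end{claim}
\begin{proof}
Let $t_1<\dots<t_k$ be the points of $S$ in $[0,x]$, and let $V=\sum_lf(t_l)$.

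\emph{Case 1: $k\le1$.} Then $V\le1\le x/P$.

\emph{Case 2: $k\in\{2,3\}$.} We use $f(t_1)\le a+4at_1$ and $f(t_k)\le a+4a(x-t_k)$, and bound a middle term by one. Since $t_k-t_1\ge(k-1)P$ and $2a+4ax=2\sqrt2$,
\[
V\le k-2+2\sqrt2-4a(k-1)P .
\]
By the inequality of arithmetic and geometric means, $x/P+4a(k-1)P\ge2\sqrt{2(k-1)}$. This is at least $k-2+2\sqrt2$ for $k=2$ and for $k=3$. Hence $V\le x/P$.

\emph{Case 3: $k\ge4$.} Then $P\le x/3<1/2$. By concavity,
\[
\int_{t_1}^{t_k}f\ge\sum_{l<k}(t_{l+1}-t_l)\frac{f(t_l)+f(t_{l+1})}2\ge PV-\frac P2f(t_1)-\frac P2f(t_k).
\]
Also $\frac P2f(t_1)\le\frac14(a+4at_1)\le\frac a4+\int_0^{t_1}f$, and symmetrically $\frac P2f(t_k)\le\frac a4+\int_{t_k}^xf$. Adding these three inequalities gives $PV\le\int f+a/2=x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tuned}]
Suppose that bamboo $i$ has waited $w$ slots, and number them $0,\dots,w-1$. For $u\in[0,1]$, give slot $t$ the weight $f(h_i(t+u))$. Under the map $t\mapsto h_i(t+u)$, the slots used by $j\in F_i$ become a $P$-separated set with $P=h_iP_j=xh_i/h_j\le x$. By Claim~\ref{clm:trapezoid}, their total weight is at most $h_j/h_i$. So~\eqref{eq:cover} gives
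\[
h_i\sum_{t=0}^{w-1}f(h_i(t+u))\le\sum_{j\ne i}h_j=1-h_i .
\]
Integrating over $u\in[0,1]$, we obtain $\int_0^{h_iw}f\le1-h_i$, that is, $\int_{h_iw}^\infty f\ge h_i$. Since $f$ is at most one and vanishes beyond $x$, it follows that $x-h_iw\ge h_i$. By~\eqref{eq:height}, the height of bamboo $i$ is less than $x+h_i(w+1)\le2x=1+\sqrt2$.
\end{proof}

\end{document}
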